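\documentclass[a4paper,12pt]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue,urlcolor=red]{hyperref}
\usepackage[left=2cm,top=2cm,right=2cm,bottom=2cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hw}{\hat{w}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}
\title{$O(\log d)^d$-approximate pure Nash equilibria in symmetric weighted congestion games of degree $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the computation of approximate pure Nash equilibria in weighted congestion games whose latency functions are polynomials of degree at most $d$ with nonnegative coefficients. For unrestricted weights, the best known polynomial-time approximation ratio is $d^{d+o(d)}$, even when all players share one strategy set. We give a deterministic algorithm with ratio $O(\log d)^d$ for these symmetric games, and with ratio $K\cdot O(K^2\log d)^d$ for games with $K$ distinct strategy sets. For every fixed $d$, its runtime is polynomial in the number of players and the binary length of the weights and latencies. It needs only an oracle that finds a cheapest strategy for given resource prices, so it applies to network games. We also prove, for $d\ge1000$, that every randomized algorithm accessing the strategy set through this oracle needs exponentially many calls to reach the ratio $1.01^d$ in symmetric games. Hence, in this oracle model, the best polynomial-time ratio for symmetric games lies between $2^{\Omega(d)}$ and $2^{O(d\log\log d)}$.
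\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

In a \emph{congestion game} (\citet{Rosenthal1973}), each player selects a set of resources and suffers latencies that grow with their loads. When the players have different weights, pure Nash equilibria may fail to exist, see \citet{Harks2012}. One then looks for a \emph{$\rho$-approximate} pure Nash equilibrium, in which no player can reduce her cost by a factor larger than $\rho$. For polynomial latencies of degree at most $d$ with nonnegative coefficients, such a profile exists for $\rho=d$ (\citet{Caragiannis2019}). The best known polynomial-time algorithms, however, reach only $\rho=d^{d+o(d)}$ (\citet{Feldotto2017,Giannakopoulos2022}).

For unweighted players, \emph{symmetry} removes this difficulty. \citet{Chien2011} showed that best response dynamics quickly reach a $(1+\epsilon)$-approximate equilibrium when all players share one strategy set and the latencies have bounded jumps. \citet{Ren2022} carried this over to $N$ players with weights in $[1,W]$. They obtain a ratio of at most $\frac{d+1}{1-\epsilon}$ within $O(\frac{N(1+W)^{d+1}}{\epsilon}\log(Nc_{\max}))$ iterations, where $c_{\max}$ is the largest cost of a player. This bound is exponential in the binary length of the weights.

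Two questions remain. Is this dependence on $W$ necessary? And does symmetry help at all when the weights are unrestricted? We answer both affirmatively for large $d$, the first one for algorithms that access the strategy set through an oracle.

\subsection{Our contribution}

All results concern polynomial latencies of degree at most $d$ with nonnegative coefficients. Strategy sets are accessed through a \emph{price oracle}, which returns a cheapest strategy for given nonnegative resource prices. In a network game, this is a shortest path computation.

Our main result is Algorithm~\ref{alg:main}. When there are at most $K$ distinct strategy sets, it computes a $\rho$-approximate pure Nash equilibrium for
\[
\rho=2^{17}K\cdot\bigl(2^{21}K^2(\lceil\log_2d\rceil+2)\bigr)^d,
\]
see Theorem~\ref{th:upper}. For symmetric games, including single-commodity networks, this is $O(\log d)^d$. The ratio is $d^{o(d)}$ whenever $K=d^{o(1)}$. The number of oracle calls is $(K\log_2(2d)+1)^{O(d)}\cdot N^4\log(2NEAW)$, where $E$ is the number of resources and $A$ is the largest ratio of two positive latency coefficients. So $W$ and $A$ may be exponentially large, and the exponent of $N$ does not depend on $d$. We have not optimized the constants, and the gain over $d^{d+o(d)}$ is asymptotic in $d$.

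The algorithm rests on two ideas. First, players with the same strategy set and similar weights can copy each other. It therefore suffices to place a \emph{flexible number} of representatives for each such class. An overcharged representative is deleted, and a strategy that becomes too cheap is filled from a reserve. Neither step forces another representative to move, so disturbances die out as long as the reserve lasts. Second, we design a potential function under which one class cannot exhaust the reserve of a class that is a sufficiently large constant factor more expensive, see Lemma~\ref{le:exchange}. The factor $\log d$ enters only through this potential function.

Our second result shows that a ratio exponential in $d$ is unavoidable in the oracle model. For every $d\ge1000$, a randomized algorithm needs more than $2^{N-2}$ oracle calls to find a $1.01^d$-approximate pure Nash equilibrium in symmetric games with $O(N^2)$ resources and $W=4^{N-1}$, see Theorem~\ref{th:lower}. As $2^{N-2}=\sqrt W/2$, no algorithm in this model attains the ratio of \citet{Ren2022} for such $d$ with a runtime polynomial in $N$, $E$ and $\log (AW)$. The lower bound needs no complexity assumption. It does not cover strategy sets that are given explicitly or by a network.

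\subsection{Related work}

\citet{Rosenthal1973} introduced the potential function for unweighted games, and \citet{Fotakis2005} found one for weighted games with affine latencies. For degree $d$, \citet{Christodoulou2019} and \citet{Caragiannis2019} used approximate potential functions, among them the total cost, to prove the existence of $(d+1)$- and $d$-approximate equilibria. \citet{Christodoulou2020} constructed games without $\Omega(\sqrt d/\ln d)$-approximate equilibria.

\citet{Fabrikant2004} proved that finding an exact equilibrium is PLS-complete already for symmetric unweighted games, while unweighted single-commodity networks reduce to min-cost flow. With weights, \citet{Fotakis2020} obtained PLS-completeness for exact equilibria on series-parallel networks with linear latencies. \citet{Skopalik2008} showed that approximate equilibria are PLS-complete to find when the latency functions are unrestricted.

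On the positive side, \citet{Caragiannis2011} computed $d^{O(d)}$-approximate equilibria in unweighted games, and \citet{Caragiannis2015} reached $d^{2d+o(d)}$ in weighted games. \citet{Feldotto2017} improved this to $d^{d+o(d)}$ with a randomized algorithm, and \citet{Giannakopoulos2022} did so deterministically. To our knowledge, no better polynomial-time ratio was known for symmetric games or single-commodity networks with unrestricted weights.

We take from \citet{Caragiannis2011} the scheme of phases of decreasing cost, with a tight threshold for cheap players and a loose one for more expensive players. Running the dynamics on modified costs also appears in \citet{Caragiannis2015,Feldotto2017} and \citet{Ravindran2020}. In these papers, the loose threshold has to exceed a quantity akin to the price of anarchy, which leads to ratios $d^{\Theta(d)}$. Our analysis uses no such quantity. In the lower bound, geometric weights assign roles to symmetric players, as in \citet{Fotakis2020}. Hiding a long improvement path from an oracle algorithm goes back to \citet{Aldous1983}.

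\subsection{Outline of the paper}

Section~\ref{sec:model} defines the model, token configurations and the potential function. Section~\ref{sec:main} presents the algorithm, its analysis and the lower bound. Section~\ref{sec:summary} is a short summary. Appendix~\ref{app} contains the longer proofs.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Weighted congestion games}

A \emph{weighted congestion game} $\Gamma=(\N,\E,(\Sigma_u)_{u\in\N},(c_e)_{e\in\E},w)$ has the following components.
\begin{description}
\item[G1.] A set $\N$ of $N$ players and a set $\E$ of $E$ resources.
\item[G2.] For each player $u$, a nonempty strategy set $\Sigma_u\subseteq2^{\E}\setminus\{\emptyset\}$.
\item[G3.] For each player $u$, a weight $w_u\in[1,W]$. The number $W$ is part of the input.
\item[G4.] For each resource $e$, a latency function $c_e:[0,\infty)\to[0,\infty)$.
\end{description}
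In a profile $S=(s_u)_{u\in\N}$, resource $e$ has load $x_e(S)=\sum_{u:e\in s_u}w_u$. Player $u$ has \emph{latency} $\sum_{e\in s_u}c_e(x_e(S))$, and her \emph{cost} $c_u(S)$ is $w_u$ times her latency. The profile is a \emph{$\rho$-approximate pure Nash equilibrium} if $c_u(S)\le\rho\cdot c_u(s,S_{-u})$ for all $u\in\N$ and $s\in\Sigma_u$.

\begin{condition}\label{con:poly}
Each $c_e$ is a nonzero polynomial of degree at most $d$ with nonnegative coefficients, where $d\ge1$.
\end{condition}
\begin{condition}\label{con:types}
The players are given in at most $K$ groups, and players of the same group have the same strategy set.
\end{condition}
The game is \emph{symmetric} if $K=1$. Weights and coefficients are rationals in binary, and $A$ denotes the ratio of the largest to the smallest positive coefficient. We often use the following consequences of Condition~\ref{con:poly}, which are checked on monomials. For $x,w\ge0$ and $r\ge1$,
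\begin{gather}
c_e(rx)\le r^d c_e(x),\label{eq:scale}\\
w\,c_e(x+w)\le(x+w)c_e(x+w)-x\,c_e(x)\le w\,c_e(2(x+w)).\label{eq:social}
\end{gather}

A call to the \emph{price oracle} specifies a player $u$ and a nonnegative price for each resource. It returns a strategy in $\Sigma_u$ of minimum total price, with ties broken arbitrarily.

\subsection{Token configurations}

Round each weight up to a power of two. A \emph{class} consists of all players of one group with the same rounded weight. Class $i$ has $n_i\ge1$ players, rounded weight $\hw_i$ and strategy set $\Sigma_i$.

\begin{definition}[Tokens]
A \emph{token} $q$ of class $i$ has weight $\hw_i$ and a fixed strategy $s_q\in\Sigma_i$. Different tokens may have the same class and strategy. A \emph{configuration} $Z$ is a finite set of tokens.
\end{definition}

Let $x_e(Z)$ be the total weight of the tokens of $Z$ on resource $e$. The \emph{cost} of a token $q\in Z$ of class $i$, and the \emph{entry cost} of class $i$, are
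\[
c_q(Z)=\hw_i\sum_{e\in s_q}c_e(x_e(Z)),\qquad
b_i(Z)=\min_{s\in\Sigma_i}\ \hw_i\sum_{e\in s}c_e(x_e(Z)+\hw_i).
\]
Lemma~\ref{le:round} shows that the number of tokens matters only up to a factor of two.

\begin{lemma}\label{le:round}
Suppose that $Z$ has between $n_i/2$ and $n_i$ tokens of each class $i$, and that $c_q(Z)\le r\cdot b_i(Z)$ for each token $q\in Z$ of each class $i$. Assign every player to a token of her class so that each token receives one or two players. Then the strategies of these tokens form an $8^dr$-approximate pure Nash equilibrium.
\end{lemma}
\begin{proof}
The resulting profile $S$ satisfies $x_e(Z)/2\le x_e(S)\le2x_e(Z)$. By \eqref{eq:scale}, a player $u$ of class $i$ assigned to $q$ has latency at most $2^dc_q(Z)/\hw_i$. After any deviation, each resource $e$ she uses has load at least $\max\{x_e(S),w_u\}\ge(x_e(Z)+\hw_i)/4$. Her latency is then at least $4^{-d}b_i(Z)/\hw_i$.
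\end{proof}

\subsection{A potential function for tokens}\label{sec:potential}

We fix the constants
\[
\lambda=K(\lceil\log_2d\rceil+2),\quad\Lambda=12\lambda,\quad\kappa=128K\Lambda,\quad M=3\Lambda^d,\quad M'=3(6\kappa)^d.
\]
Consider a configuration $Z$ and a resource $e$. Let $y_{e,i}$ be the total weight of the tokens of class $i$ on $e$. The \emph{head} of $e$ consists of the $2d$ heaviest tokens on $e$, with ties broken arbitrarily, or of all tokens on $e$ if there are fewer. The other tokens on $e$ form the \emph{tail}. Let $\ell_e$ be the total weight of the tail. Let $\omega_e$ be the $2d$-th largest token weight on $e$, and put $\omega_e=0$ if there are fewer than $2d$ tokens.

\begin{definition}[Potential function]
With $x_e=x_e(Z)$, put
\[
\Phi(Z)=\sum_{e\in\E}\Biggl[x_e\,c_e(x_e)+\sum_i\sum_{j=1}^{y_{e,i}/\hw_i}\hw_i\,c_e(\Lambda j\hw_i)+\int_0^{\ell_e}c_e(6\xi)\,d\xi\Biggr].
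\]
The \emph{payment} of a token $q$, which need not belong to $Z$, is $\Delta_q(Z)=\Phi(Z\cup\{q\})-\Phi(Z\setminus\{q\})$. The \emph{entry payment} $a_i(Z)$ is the minimum of $\Delta_q(Z)$ over all new tokens $q\notin Z$ of class $i$.
\end{definition}

The three terms are the total cost, an inflated Rosenthal potential for each single class, and an inflated version of the integral of \citet{Beckmann1956} restricted to the tail. A new token of weight $w$ raises $\ell_e$ by $\min\{w,\omega_e\}$. So a token $q\notin Z$ of class $i$ and weight $w=\hw_i$ pays
\begin{equation}\label{eq:payment}
\bigl[(x_e+w)c_e(x_e+w)-x_ec_e(x_e)\bigr]+w\,c_e(\Lambda(y_{e,i}+w))+\int_{\ell_e}^{\ell_e+\min\{w,\omega_e\}}c_e(6\xi)\,d\xi
\end{equation}
on each resource $e\in s_q$. In particular, one oracle call computes $a_i(Z)$ or $b_i(Z)$.

\begin{lemma}[Properties of $\Phi$]\label{le:basic}
The following hold for every configuration $Z$ and token $q$.
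\begin{itemize}
\item[a.] $\Delta_q(Z)\le\Delta_q(Z')$ whenever $Z\subseteq Z'$.
\item[b.] $c_q(Z\cup\{q\})\le\Delta_q(Z)\le M\cdot c_q(Z\cup\{q\})$. Hence $b_i(Z)\le a_i(Z)\le M\cdot b_i(Z)$.
\item[c.] $\sum_{q\in D}c_q(Z)\le\Phi(Z)-\Phi(Z\setminus D)\le\sum_{q\in D}\Delta_q(Z)$ for every $D\subseteq Z$.
\end{itemize}
\end{lemma}
\begin{proof}
Adding tokens does not decrease $x_e$, $y_{e,i}$, $\ell_e$ or $\omega_e$, and \eqref{eq:payment} is nondecreasing in each of them. This gives a. By \eqref{eq:scale} and \eqref{eq:social}, the first term of \eqref{eq:payment} is at least $w\,c_e(x_e+w)$, and each of the three terms is at most $\Lambda^dw\,c_e(x_e+w)$. This gives b. The lower bound in c follows from \eqref{eq:social} applied to the first term of $\Phi$, since the other terms are monotone. The upper bound follows from a by removing the tokens of $D$ one at a time.
\end{proof}

The next lemma is the reason for this choice of $\Phi$. Suppose that a set $D$ of tokens leaves, and that new tokens $I$ then find cheap strategies. How much would $I$ have had to pay before $D$ left? Under the original costs, this can be exponentially (in $d$) more than $D$ was paying, because an entering token raises the latency by its own weight. Under $\Phi$, this effect occurs only within a class. Across classes, the factor is smaller than one.

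\begin{lemma}[Exchange inequality]\label{le:exchange}
Let $D\subseteq Z$, let $I$ be a set of new tokens, and put $Z'=(Z\setminus D)\cup I$. Let $D_I$ consist of the tokens of $D$ whose class occurs in $I$. Then
\[
\sum_{q\in I}\Delta_q(Z)\le M'\sum_{q\in I}c_q(Z')+2^d\sum_{q\in D_I}\Delta_q(Z)+\frac1{128K}\sum_{q\in D}\Delta_q(Z).
\]
\end{lemma}

The proof is in Appendix~\ref{app:exchange}. It uses that either the tail carries half of the load of a resource, or a single class carries a $\frac1{2\lambda}$ fraction of it.

To apply Lemma~\ref{le:exchange}, we split the classes into expensive and cheap ones, so that all cheap classes together pay not much more than a single expensive class. Lemma~\ref{le:cut} provides such a split, see Appendix~\ref{app:cut} for its proof.

\begin{lemma}\label{le:cut}
Let $L=\lceil\log_2(NM)\rceil$. For every configuration $Z$, every set $U$ of classes and every $\theta_0>0$, there is a $\theta\in\{\theta_0,2\theta_0,\ldots,2^L\theta_0\}$ with
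\begin{equation}\label{eq:cut}
\sum_{i\in U:\ n_ia_i(Z)<\theta}n_ia_i(Z)\le4K\theta.
\end{equation}
\end{lemma}

\section{Computing approximate pure Nash equilibria with unrestricted weights}\label{sec:main}

\subsection{A dynamic with a flexible number of tokens}

\subsubsection{The algorithm}

Algorithm~\ref{alg:main} uses the further constants
\[
\mu=2^{d+12}K,\qquad\nu=2^{d+1}M',\qquad G=9KN\cdot2^{d+2}\nu.
\]
It works in phases. In phase $t$, the classes in $U_t$ are \emph{unsettled}, and their tokens make improving moves with respect to $\Phi$. The classes in $P_t$ have just been settled. Each of them has a \emph{reference payment} $p_i$, which is maintained up to the factors $\mu$ and $\nu$ by evicting and inserting tokens. The tokens of all other classes never change again.

\begin{algorithm}[!ht]
\caption{A dynamic with a flexible number of tokens}\label{alg:main}
\begin{algorithmic}[1]
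\REQUIRE A game fulfilling Conditions~\ref{con:poly}--\ref{con:types}, and its price oracle
\ENSURE An approximate pure Nash equilibrium
\STATE let $Z$ contain $\lceil3n_i/4\rceil$ arbitrary tokens of each class $i$
\STATE let $U_1$ be the set of all classes, $P_1=\emptyset$ and $t=1$
\WHILE{$U_t\ne\emptyset$}
\STATE let $R_t$ be the sum of $\Delta_q(Z)$ over the tokens $q\in Z$ with class in $U_t$
\STATE put $\delta_t=R_t/(9KN\cdot2^LG)$, and $p_i=a_i(Z)$ for each $i\in P_t$
\WHILE{one of the rules Move, Evict and Insert applies}
\STATE apply one such rule to $Z$
\ENDWHILE
\STATE choose $\theta_t$ by Lemma~\ref{le:cut} for $Z$, $U_t$ and $\theta_0=N\delta_t$
\STATE put $P_{t+1}=\{i\in U_t:\ n_ia_i(Z)\ge\theta_t\}$, $U_{t+1}=U_t\setminus P_{t+1}$ and $t=t+1$
\ENDWHILE
\RETURN the profile obtained from $Z$ as in Lemma~\ref{le:round}
\end{algorithmic}
\end{algorithm}

The three rules are as follows.
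\begin{description}
\item[Move.] If a token $q\in Z$ of class $i\in U_t$ has $\Delta_q(Z)>\max\{\delta_t,2a_i(Z\setminus\{q\})\}$, replace it with a new token of class $i$ that attains $a_i(Z\setminus\{q\})$.
\item[Evict.] If a token $q\in Z$ of class $i\in P_t$ has $\Delta_q(Z)>\mu p_i$, delete it.
\item[Insert.] If a class $i\in P_t$ has $b_i(Z)<p_i/\nu$, add a new token of class $i$ that attains $b_i(Z)$.
\end{description}

\subsubsection{Runtime and approximation ratio of Algorithm~\ref{alg:main}}

Let $Z_{t-1}$ and $Z_t$ be the configurations at the beginning and at the end of phase $t$. If $t$ is the last phase, we put $R_{t+1}=0$ and $p_i=a_i(Z_t)$ for $i\in P_{t+1}$.

When phase $t$ ends, Move does not apply. By Lemma~\ref{le:basic}a, each token $q\in Z_t$ of a class $i\in U_t$ then satisfies $\Delta_q(Z_t)\le\max\{\delta_t,2a_i(Z_t)\}$. For $i\in P_{t+1}$ we have $p_i=a_i(Z_t)\ge\theta_t/N\ge\delta_t$, and so
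\begin{equation}\label{eq:inv1}
\Delta_q(Z_t)\le2p_i\qquad\text{for each token $q\in Z_t$ of a class $i\in P_{t+1}$.}
\end{equation}
Summing over the tokens with class in $U_{t+1}$ and using \eqref{eq:cut} gives $R_{t+1}\le N\delta_t+8K\theta_t\le9K\theta_t$. Since $\theta_t\le2^LN\delta_t$, we obtain
\begin{equation}\label{eq:inv2}
R_{t+1}\le9K\cdot n_ip_i\quad\text{for each }i\in P_{t+1},\qquad\text{and}\qquad R_{t+1}\le R_t/G.
\end{equation}

Evictions may trigger insertions, and insertions may trigger evictions. Lemma~\ref{le:phase} shows that this process stops before any class has gained or lost a quarter of its size. Its proof combines \eqref{eq:inv1}, \eqref{eq:inv2} and Lemma~\ref{le:exchange}, see Appendix~\ref{app:phase}.

\begin{lemma}\label{le:phase}
Each phase $t$ of Algorithm~\ref{alg:main} has the following properties.
\begin{itemize}
\item[a.] There are at most $4R_t/\delta_t$ moves. Each class $i\in P_t$ has fewer than $n_i/4$ evictions and fewer than $n_i/4$ insertions. In particular, the phase ends.
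\item[b.] $\Phi(Z_t)\le\Phi(Z_{t-1})+R_t$.
\item[c.] Let $D$ consist of the tokens of $Z_{t-1}$ that have their class in $U_t$ or are evicted in phase $t$. Then $\sum_{q\in D}\Delta_q(Z_{t-1})\le2R_t$.
\end{itemize}
\end{lemma}

Let $a_{\min}$ be the smallest positive latency coefficient. Every token costs at least $a_{\min}$, so $R_t\ge a_{\min}$ while $U_t\neq\emptyset$. Lemma~\ref{le:basic}b gives $R_1\le M\cdot E(d+1)(2NW)^{d+1}\cdot Aa_{\min}$. By \eqref{eq:inv2}, the number $T$ of phases therefore satisfies
\begin{equation}\label{eq:phases}
T=O(d\log(\lambda NEAW)).
\end{equation}

After phase $t$, all remaining changes are small compared with the reference payment of any class in $P_t$. Lemma~\ref{le:later} concludes that these classes remain stable, see Appendix~\ref{app:later}.

\begin{lemma}\label{le:later}
Each token $q\in Z_T$ of each class $i$ satisfies $c_q(Z_T)\le4^{d+1}\mu\nu\cdot b_i(Z_T)$.
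\end{lemma}

We can now state the main result.

\begin{theorem}[Upper bound]\label{th:upper}
Consider a weighted congestion game fulfilling Conditions~\ref{con:poly}--\ref{con:types}, and let $\lambda=K(\lceil\log_2d\rceil+2)$. Algorithm~\ref{alg:main} computes a $\rho$-approximate pure Nash equilibrium for
\[
\rho=2^{17}K\cdot(2^{21}K\lambda)^d
\]
with $\lambda^{O(d)}\cdot N^4\log(2NEAW)$ calls to the price oracle, and polynomial work per call. For symmetric games, $\rho=O(\log d)^d$ as $d\to\infty$.
\end{theorem}
\begin{proof}
The number of tokens of class $i$ changes only in the phase $t$ with $i\in P_t$. By Lemma~\ref{le:phase}a, its final value is larger than $\lceil3n_i/4\rceil-n_i/4\ge n_i/2$, and at most $\lceil3n_i/4\rceil+\lceil n_i/4\rceil-1\le n_i$. Lemmas~\ref{le:round} and~\ref{le:later} thus give the ratio
\[
8^d\cdot4^{d+1}\mu\nu=3\cdot2^{15}K\cdot(128\cdot6\kappa)^d=3\cdot2^{15}K\cdot(1179648\,K\lambda)^d\le\rho.
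\]
By Lemma~\ref{le:phase}a, a phase has at most $36KN\cdot2^LG+N=\lambda^{O(d)}N^3$ iterations. Testing the three rules takes $O(N)$ oracle calls, and so does choosing $\theta_t$. Together with \eqref{eq:phases}, this bounds the number of calls. All loads are integers of size $O(NW)$, so all numbers have polynomial binary length.
\end{proof}

\subsection{An exponential lower bound for the price oracle}

We now show that the ratio cannot be made subexponential in $d$ in the oracle model. The algorithm knows the weights, the resources and the latency functions. It learns about the common strategy set $\Sigma$ only through the price oracle.

\subsubsection{The games}\label{sec:games}

Let $d\ge1000$ and $N\ge2$. Put $\rho=1.01^d$, $\Theta=8\rho$ and $B=1.2^d$. Comparing the bases and evaluating at $d=1000$ shows that
\begin{equation}\label{eq:param}
18\Theta^3B\le(5/4)^d,\qquad\Theta^4B\le(4/3)^d,\qquad3\rho(4/3)^d<B^2,\qquad\Theta^3\le B.
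\end{equation}
Player $k\in\{1,\ldots,N\}$ has weight $w_k=4^{k-1}$. The players will simulate a ternary counter, in which player $k$ can advance only with the permission of player $k-1$.

\paragraph{Resources.} For each \emph{level} $k\in\{1,\ldots,N\}$ there are
\begin{itemize}
\item a \emph{role resource} with latency $B^k(1+(x/w_k)^d)$;
\item for each \emph{digit} $\tau\in\{0,1,2\}$, a \emph{digit resource} with constant latency $\Theta^{2-\tau}B^k$;
\item an \emph{idle resource} with constant latency $\Theta^4B^{k+1}$;
\item if $k\ge2$, two \emph{blocks} $X_k$ and $Y_k$, each indexed by $\{1,\ldots,n\}\times\{1,\ldots,8\}$. A resource of $X_k$ has latency $\frac{B^k}{n}\bigl(\frac{x}{w_k+w_{k-1}}\bigr)^d$, and a resource of $Y_k$ has $\Theta^3$ times this latency.
\end{itemize}
The number $n=O(N)$ is fixed below. A \emph{name} is a vector $\sigma\in\{1,\ldots,8\}^n$. Its \emph{footprint} in a block is the set $\{(j,\sigma_j):1\le j\le n\}$.

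\paragraph{Strategies.} The \emph{idle strategy} of level $k$ consists of the role resource and the idle resource of that level. A \emph{regular strategy} $s(k,\tau,\pi,\sigma,\varphi)$ has a level $k$, a digit $\tau$, a \emph{parent name} $\pi$, an \emph{own name} $\sigma$ and a \emph{next name} $\varphi$. It consists of
\begin{itemize}
\item the role resource of level $k$ and its resource for digit $\tau$;
\item if $k\ge2$, the footprint of $\sigma$ in $X_k$, and, if also $\tau\ne0$, the footprint of $\sigma$ in $Y_k$;
\item if $k<N$, all of $X_{k+1}$ except the footprint of $\pi$;
\item if $k<N$, all of $Y_{k+1}$ except the footprint of $\pi$ and, when $\tau=2$, the footprint of $\varphi$.
\end{itemize}

Take the complete ternary tree with its root at level $N+1$ and its leaves at level $1$. The children of a node $v$ are $v0,v1,v2$, with digits $0,1,2$. Write $\bar v$ for the parent of $v$. If $v$ has digit $0$ or $1$, write $v^+$ for its sibling with the next digit. Each node $v$ receives an independent uniformly random name $\sigma_v$. A \emph{fresh} name is a further independent uniformly random name that is used only once. With $H=10\cdot6^N$, the set $\Sigma$ consists of the idle strategies and the following regular ones.
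\begin{description}
\item[True strategies.] For each non-root node $v$ of level $k$ and digit $\tau$, the strategy $s_v=s(k,\tau,\sigma_{\bar v},\sigma_v,\varphi)$. Here $\varphi=\sigma_{\bar v^+}$ if $\tau=2$ and $\bar v^+$ exists, and $\varphi$ is fresh otherwise.
\item[Impostors.] For each such node $v$ with $k\ge2$ and $\tau\ne0$, there are $H$ strategies of level $k$ and digit $\tau$ with parent name $\sigma_{\bar v}$ and two fresh names.
\item[Orphans.] For each level $k<N$ and each digit, there are $H^2$ strategies with three fresh names.
\end{description}

We call the game \emph{separated} if any two of the drawn names agree in at most $n/4$ coordinates. By Hoeffding's inequality, a given pair violates this with probability at most $e^{-n/32}$. There are $2^{O(N)}$ names, so we can fix $n=O(N)$ such that the game is separated with probability at least $9/10$. Note that only $\Sigma$ is random.

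\subsubsection{The number of oracle calls}

Let $v^*$ be the child of the root with digit $2$. Lemma~\ref{le:equilibrium} shows that the counter must run to its end, see Appendix~\ref{app:equilibrium}.

\begin{lemma}\label{le:equilibrium}
In every $\rho$-approximate pure Nash equilibrium of a separated game, player $N$ uses $s_{v^*}$.
\end{lemma}

The impostors and orphans prevent an algorithm from skipping ahead. We prove this in Appendix~\ref{app:query}.

\begin{lemma}\label{le:query}
Let the price oracle break ties by a fixed linear order on $2^{\E}$. A deterministic algorithm with at most $2^{N-2}$ oracle calls assigns $s_{v^*}$ to player $N$ with probability at most $\frac1{10}+8^{-n}$ over the choice of the names.
\end{lemma}

\begin{theorem}[Lower bound]\label{th:lower}
Let $d\ge1000$ and $N\ge2$. There are $O(N^2)$ resources with latencies fulfilling Condition~\ref{con:poly}, of binary length polynomial in $N$ and $d$, such that the following holds for $N$ players with weights $1,4,\ldots,4^{N-1}$. For every randomized algorithm that makes at most $2^{N-2}$ oracle calls, there are a common strategy set and a price oracle for it on which the algorithm outputs a $1.01^d$-approximate pure Nash equilibrium with probability less than $1/2$.
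\end{theorem}
\begin{proof}
Fix the random bits of the algorithm and draw the game of Section~\ref{sec:games}. By Lemmas~\ref{le:equilibrium} and~\ref{le:query}, the algorithm succeeds with probability at most $\frac1{10}+\frac1{10}+\frac18<\frac12$. Averaging over the random bits gives one choice of names for which the success probability is below $1/2$.
\end{proof}

All these games have $d$-approximate pure Nash equilibria by \citet{Caragiannis2019}, and $d<1.01^d$ for $d\ge1000$. So the equilibria sought in Theorem~\ref{th:lower} do exist.

\section{Summary}\label{sec:summary}

We have studied weighted congestion games with unrestricted weights and polynomial latencies of degree at most $d$ with nonnegative coefficients. For symmetric games with a price oracle and fixed $d$, an $O(\log d)^d$-approximate pure Nash equilibrium can be computed in polynomial time. The same holds for any constant number of strategy sets. For $d\ge1000$, the ratio $1.01^d$ requires exponentially many oracle calls. Thus symmetry does help weighted players, but in this model far less than it helps unweighted ones.

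Two questions are left open. The first is whether the ratio $2^{O(d)}$ can be reached in polynomial time. Our factor $\log d$ counts the weight classes that can carry comparable shares of the head of one resource. The second is whether a counterpart of Theorem~\ref{th:lower} holds, under a complexity assumption, for single-commodity networks.

\newpage
\appendix
\section{Appendices: Mathematical Proofs}\label{app}

\subsection{Proof of Lemma~\ref{le:exchange}}\label{app:exchange}

We prove the inequality separately for each resource $e$, and drop the index $e$. The quantities $x,y_i,\ell,\omega$ refer to $Z$, and $x'$ is the load in $Z'$. Let $v$ be the weight of $I$ on $e$. We may assume $v>0$. Let $v_i$ and $z_i$ be the weights of the class-$i$ tokens of $I$ and of $D$ on $e$. Let $\Pi$ be the total payment on $e$ of the tokens of $D$ in $Z$.

The contribution of $e$ to $\sum_{q\in I}c_q(Z')$ is $v\,c(x')$. Both $v$ and the weight of $Z\setminus D$ on $e$ are at most $x'$. By the second term of \eqref{eq:payment}, the class-$i$ tokens of $D$ together pay at least
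\begin{equation}\label{eq:ownpay}
z_i\,c(\Lambda y_i)
\end{equation}
on $e$. We now bound the payments \eqref{eq:payment} of the tokens of $I$.

\medskip
\textbf{The second term.} For a class $i$ with $v_i>0$, these terms add up to $v_i\,c(\Lambda(y_i+\hw_i))$, and $\hw_i\le x'$. If $y_i\le x'$, this sum is at most $(2\Lambda)^dv_i\,c(x')\le(6\kappa)^dv_i\,c(x')$. Otherwise $y_i>x'\ge y_i-z_i+v_i$, so $v_i<z_i$ and $\hw_i<y_i$. The sum is then at most $2^dz_i\,c(\Lambda y_i)$. By \eqref{eq:ownpay}, the second terms of all tokens of $I$ total at most $(6\kappa)^dv\,c(x')$ plus $2^d$ times the payments of $D_I$ on $e$.

\medskip
\textbf{The first and third terms.} By \eqref{eq:social}, they total at most
\[
V:=v\cdot\bigl[c(2(x+v))+c(6(\ell+\omega))\bigr].
\]
Note that $\ell+\omega\le x$. Since $M'=3(6\kappa)^d$, it suffices to show that $V\le2(6\kappa)^dv\,c(x')$ or $V\le\Pi/(128K)$. If $x\le\kappa x'$, both arguments of $c$ in $V$ are at most $6\kappa x'$, and the first bound holds. So let $x'<x/\kappa$. Then $v<x/\kappa$, and
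\begin{equation}\label{eq:V}
V\le\frac x\kappa\bigl[c(3x)+c(6(\ell+\omega))\bigr].
\end{equation}

\textbf{Case 1: $\ell\ge x/2$.}
The head has $2d$ tokens and weight $x-\ell\le\ell$, so $\omega\le\ell/(2d)$. Hence $c(6(\ell+\omega))\le(1+\frac1{2d})^dc(6\ell)\le2c(6\ell)$. Also $c(3x)\le c(6\ell)$. Thus \eqref{eq:V} gives $V\le\frac{3x}\kappa c(6\ell)$.

A tail token has weight $w\le\omega$, and its removal lowers $\ell$ by exactly $w$. So it pays at least
\[
\int_{\ell-w}^{\ell}c(6\xi)\,d\xi\ge w\Bigl(1-\frac1{2d}\Bigr)^dc(6\ell)\ge\frac w2\,c(6\ell).
\]
The tail tokens in $D$ have total weight at least $\ell-x'\ge x/4$. Hence $\Pi\ge\frac x8c(6\ell)$. Since $\Lambda\ge24$, we get $V\le24\Pi/\kappa\le\Pi/(128K)$.

\textbf{Case 2: $\ell<x/2$.}
Let $w^*$ be the largest token weight on $e$, and let $j$ be a class with maximum $y_j$. Class weights are powers of two, so at most $K\lceil\log_2(2d)\rceil$ classes have their weight in $(w^*/(2d),w^*]$. The head tokens of all other classes have total weight at most $2d\cdot w^*/(2d)=w^*\le y_j$. The head therefore has weight at most $\lambda y_j$. This weight exceeds $x/2$, so $y_j\ge x/(2\lambda)$ and $\Lambda y_j\ge6x$.

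Moreover, $z_j\ge y_j-x'\ge x/(4\lambda)$. By \eqref{eq:ownpay}, $\Pi\ge\frac x{4\lambda}c(6x)$. Now \eqref{eq:V} gives $V\le\frac{2x}\kappa c(6x)\le8\lambda\Pi/\kappa\le\Pi/(128K)$.
$\hfill\square$

\subsection{Proof of Lemma~\ref{le:cut}}\label{app:cut}

Write $b_i=b_i(Z)>0$ and $g_i=n_ia_i(Z)$. Lemma~\ref{le:basic}b gives $b_i\le g_i\le2^Lb_i$. If $i$ and $i'$ are classes of the same group with $\hw_{i'}>\hw_i$, then $b_{i'}\ge2b_i$. This holds because they have the same strategy set and $\hw_{i'}\ge2\hw_i$.

Consider the double sum
\[
\sum_{j=0}^L\ \sum_{i\in U:\ g_i<2^j\theta_0}\frac{g_i}{2^j\theta_0}.
\]
By summing a geometric series, class $i$ contributes at most $\min\{2,2g_i/\theta_0\}$. Fix one group. Its classes with $b_i<2^{-L}\theta_0$ satisfy $\sum g_i\le2^L\sum b_i\le2\theta_0$, so they contribute at most $4$ together. At most $2L$ of its classes have $b_i\in[2^{-L}\theta_0,2^L\theta_0)$, and they contribute at most $4L$. Its other classes contribute nothing. The double sum is thus at most $4K(L+1)$, and one of the $L+1$ inner sums is at most $4K$.
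$\hfill\square$

\subsection{Proof of Lemma~\ref{le:phase}}\label{app:phase}

Write $Z^0=Z_{t-1}$, $R=R_t$ and $\delta=\delta_t$. Consider any moment of phase $t$, and let $Z$ be the current configuration. Let $m$ be the number of moves so far. Give each token of a class $i\in P_t$ the \emph{value} $p_i$. Let $\alpha$ and $\beta$ be the total values of the tokens evicted and inserted so far, respectively.

Let $D$ consist of the tokens of $Z^0$ that have their class in $U_t$ or have been evicted so far. By the definition of $R$ and by \eqref{eq:inv1} for phase $t-1$,
\begin{equation}\label{eq:D}
\sum_{q\in D}\Delta_q(Z^0)\le R+2\alpha,
\end{equation}
where the tokens with class in $P_t$ account for at most $2\alpha$. For $t=1$ this holds as $P_1=\emptyset$. The set $Z^-=Z^0\setminus D$ is contained in every configuration of the phase so far.

\medskip
\textbf{Bounding insertions by evictions.}
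Let $I$ be the set of tokens that were added by Insert in this phase and are still present, and let $\beta_I$ be their total value. Then $\beta\le\beta_I+\alpha$. Put $Z'=Z^-\cup I$.

Build $Z'$ from $Z^-$ by adding the tokens of $I$ in the order of their insertion. Each token is then added to a subset of the configuration into which it was actually inserted. So its cost upon addition is less than $1/\nu$ times its value. By \eqref{eq:social} and \eqref{eq:scale}, the addition raises $\sum_ex_ec_e(x_e)$ by at most $2^d$ times this cost. By the left inequality of \eqref{eq:social}, the total increase is at least $\sum_{q\in I}c_q(Z')$. Hence
\[
M'\sum_{q\in I}c_q(Z')\le\frac{2^dM'}{\nu}\,\beta_I=\frac{\beta_I}2.
\]
A token $q\in I$ of class $i$ satisfies $p_i=a_i(Z^0)\le\Delta_q(Z^0)$. Lemma~\ref{le:exchange} for $Z^0$, $D$ and $I$, together with \eqref{eq:D}, now yields
\[
\beta_I\le\frac{\beta_I}2+2^{d+1}\alpha+\frac{R+2\alpha}{128K}.
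\]
Consequently,
\begin{equation}\label{eq:beta}
\beta\le\beta_I+\alpha\le\frac R{64K}+2^{d+3}\alpha.
\end{equation}

\medskip
\textbf{Bounding evictions by the potential.}
A move lowers $\Phi$ by more than $\delta/2$. An eviction lowers it by more than $\mu$ times the value of the token. By Lemma~\ref{le:basic}b, an insertion raises it by at most $M/\nu\le2^{-d-3}$ times the value of the token. Thus
\begin{equation}\label{eq:drop}
\Phi(Z)\le\Phi(Z^0)-\frac{m\delta}2-\mu\alpha+2^{-d-3}\beta.
\end{equation}
On the other hand, $\Phi(Z)\ge\Phi(Z^-)\ge\Phi(Z^0)-R-2\alpha$ by Lemma~\ref{le:basic}c and \eqref{eq:D}. Inequality~\eqref{eq:beta} gives $2^{-d-3}\beta\le R+\alpha$, so
\[
\frac{m\delta}2+(\mu-3)\alpha\le2R.
\]
Hence $m\le4R/\delta$ and $\alpha\le R/(2^{d+10}K)$. Then \eqref{eq:beta} gives $\beta\le3R/(128K)$.

\medskip
Both $\alpha$ and $\beta$ are therefore smaller than $R/(36K)$. By \eqref{eq:inv2} for phase $t-1$, this is at most $n_ip_i/4$ for each $i\in P_t$. These bounds hold at every moment of the phase, which proves a. Statement b follows from \eqref{eq:drop}, and statement c from \eqref{eq:D}.
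$\hfill\square$

\subsection{Proof of Lemma~\ref{le:later}}\label{app:later}

Class $i$ belongs to exactly one set $P_t$ with $2\le t\le T+1$. If $t=T+1$, then \eqref{eq:inv1} and Lemma~\ref{le:basic}b give $c_q(Z_T)\le2a_i(Z_T)\le2M\,b_i(Z_T)$, which suffices.

Let $t\le T$. The tokens of class $i$ are the same in $Z_t$ and $Z_T$. Neither Evict nor Insert applies at the end of phase $t$, so
\begin{equation}\label{eq:end}
c_q(Z_t)\le\Delta_q(Z_t)\le\mu p_i\qquad\text{and}\qquad b_i(Z_t)\ge p_i/\nu.
\end{equation}
Put $R'=R_{t+1}$. By \eqref{eq:inv2},
\begin{equation}\label{eq:small}
R'\le\frac{R_t}G\le\frac{9KNp_i}G=\frac{p_i}{2^{d+2}\nu}.
\end{equation}

Each token of $Z_t\setminus Z_T$ has its class in $U_{t+1}$ or is evicted in phase $t+1$. Lemmas~\ref{le:phase}c and~\ref{le:basic}c give $\Phi(Z_t)-\Phi(Z_t\cap Z_T)\le2R'$. Lemma~\ref{le:phase}b and \eqref{eq:inv2} give $\Phi(Z_T)\le\Phi(Z_t)+2R'$. Hence $\Phi(Z_T)-\Phi(Z_t\cap Z_T)\le4R'$. These bounds are trivial for $t=T$.

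Let $x_e$ and $x'_e$ be the loads in $Z_t$ and $Z_T$. Let $z_e$ and $v_e$ be the loads of $Z_t\setminus Z_T$ and $Z_T\setminus Z_t$. Lemma~\ref{le:basic}c turns the above bounds into
\[
\sum_ez_ec_e(x_e)\le2R'\qquad\text{and}\qquad\sum_ev_ec_e(x'_e)\le4R'.
\]

Consider $e\in s_q$. Either $x'_e\le2x_e$, or $v_e\ge x'_e-x_e>x_e\ge\hw_i$. In both cases, $\hw_ic_e(x'_e)\le2^d\hw_ic_e(x_e)+v_ec_e(x'_e)$. Summing over $s_q$ and using \eqref{eq:end} and \eqref{eq:small}, we obtain
\[
c_q(Z_T)\le2^d\mu p_i+4R'\le2^{d+1}\mu p_i.
\]

Now consider any resource $e$. Either $x_e+\hw_i\le2(x'_e+\hw_i)$, or $x_e>2x'_e+\hw_i$. In the latter case $z_e\ge x_e-x'_e>\hw_i$ and $x_e+\hw_i\le2x_e$. In both cases,
\[
\hw_ic_e(x_e+\hw_i)\le2^d\hw_ic_e(x'_e+\hw_i)+2^dz_ec_e(x_e).
\]
Summing over a strategy that attains $b_i(Z_T)$ gives $p_i/\nu\le b_i(Z_t)\le2^db_i(Z_T)+2^{d+1}R'$. By \eqref{eq:small}, $b_i(Z_T)\ge p_i/(2^{d+1}\nu)$. Together with the bound on $c_q(Z_T)$, this proves the lemma.
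$\hfill\square$

\subsection{Proof of Lemma~\ref{le:equilibrium}}\label{app:equilibrium}

Fix a $\rho$-approximate pure Nash equilibrium.

\medskip
\textbf{Step 1: player $k$ uses a strategy of level $k$.}
We argue by downward induction, so suppose this holds for all players above $k$. The players below $k$ have total weight less than $w_k/3$. By \eqref{eq:param}, the idle strategy of level $k$ thus offers player $k$ a latency of at most
\[
B^k\bigl(1+(4/3)^d+\Theta^4B\bigr)\le3(4/3)^dB^k.
\]
Again by \eqref{eq:param}, her latency is less than $B^{k+2}$. On any other level $j$, the role resource alone would give her a latency of at least $B^{k+2}$. For $j\ge k+2$ this is clear. For $j=k+1$, player $k+1$ is present, and the latency is at least $B^{k+1}(5/4)^d$. For $j<k$, it is at least $B^j4^{d(k-j)}\ge B^{k-1}4^d\ge B^{k+2}$.

\medskip
\textbf{Step 2: nobody is idle.}
From now on we consider only deviations within a player's own level. The blocks $X_k$ and $Y_k$ are then used only by players $k$ and $k-1$. A resource shared by both has latency $B^k/n$ in $X_k$ and $\Theta^3B^k/n$ in $Y_k$. An unshared resource has at most $(4/5)^d$ times this latency. In each block, at most $n$ resources are shared.

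Let player $k$ use a regular strategy with digit $\tau$. Her unshared block resources contribute at most $18\Theta^3B^{k+1}(4/5)^d\le B^k$. The role resource contributes $2B^k$, and the shared resources of $X_k$ contribute at most $B^k$. Her latency therefore equals
\begin{equation}\label{eq:latency}
\Theta^{2-\tau}B^k+\gamma B^k+(\text{latency of her shared resources in }Y_k,\ X_{k+1},\ Y_{k+1})
\end{equation}
for some $\gamma\in[0,4]$. This is at most $4\Theta^3B^{k+1}$. The idle strategy has latency at least $\Theta^4B^{k+1}=8\rho\,\Theta^3B^{k+1}$, so it is not used.

\medskip
\textbf{Step 3: the players use the true strategies along a path from the root to a leaf.}
Let $v$ be the root if $k=N$. Otherwise suppose inductively that player $k+1$ uses $s_v$. With $s_{v0}$, player $k$ would share no resource of $Y_k$, $X_{k+1}$ or $Y_{k+1}$. By \eqref{eq:latency}, her actual latency is thus at most $\rho(\Theta^2+4)B^k\le\Theta^3B^k/4$.

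Her parent name is $\sigma_v$. For $k=N$ this holds for all regular strategies of the level. For $k<N$, any other parent name would, by separation, make her share at least $n/2$ resources of $X_{k+1}$. These have total latency at least $B^{k+1}/2\ge\Theta^3B^k/2$.

Her strategy is not an impostor. Otherwise $k\ge2$, and her own name is fresh. It then agrees with each of the parent name and the next name of player $k-1$ in at most $n/4$ coordinates. She would share at least $n/2$ resources of $Y_k$, of total latency at least $\Theta^3B^k/2$. Hence she uses the true strategy of a child of $v$.

\medskip
\textbf{Step 4: all digits are $2$.}
We argue by upward induction. Let player $k$ use $s_v$, and let $k=1$ or let player $k-1$ use $s_{v2}$. Suppose that $v$ has digit $\tau<2$, and let player $k$ deviate to $s_{v^+}$. Her parent name is unchanged, so she shares nothing in $X_{k+1}$ and $Y_{k+1}$. If $k\ge2$, the next name of $s_{v2}$ is $\sigma_{v^+}$, so she shares nothing in $Y_k$. By \eqref{eq:latency}, her latency drops from at least $\Theta^{2-\tau}B^k$ to at most $5\Theta^{1-\tau}B^k$. This is impossible, since $\Theta/5>\rho$. In particular, player $N$ uses $s_{v^*}$.
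$\hfill\square$

\subsection{Proof of Lemma~\ref{le:query}}\label{app:query}

\textbf{Ranks.}
Give the root rank $0$, and put $\rk(v0)=\rk(v)+1$. Put $\rk(v^+)=\rk(v)+1$ if $v$ is a leaf, and $\rk(v^+)=\rk(v2)+1$ otherwise. This defines all ranks in depth-first order. Children have larger ranks than their parents. The difference $h_k=\rk(v^+)-\rk(v)$ depends only on the level $k$ of $v$, with $h_1=1$ and $h_k=2h_{k-1}+2$. Hence $\rk(v^*)=1+2h_N>2^N$.

For $j\ge1$, put $r_j=4(j-1)$. Let $\Sigma^{(j)}\subseteq\Sigma$ consist of
\begin{itemize}
\item all idle strategies and all orphans;
\item the impostors of each node $v$ with $\rk(\bar v)\le r_j$;
\item each $s_v$ with $\rk(v)\le r_j$;
\item each $s_v$ such that $\rk(\bar v)\le r_j$ and $v$ is a leaf or has digit $0$.
\end{itemize}
These sets increase with $j$. A node whose name occurs in $\Sigma^{(j)}$ has rank at most $r_j+4=4j$.

In the \emph{restricted run}, the $j$-th oracle call is answered from $\Sigma^{(j)}$ instead of $\Sigma$. With at most $2^{N-2}$ calls, this run is independent of $\sigma_{v^*}$. The strategy $s_{v^*}$ determines $\sigma_{v^*}$ through its footprint in $X_N$. So the restricted run assigns $s_{v^*}$ to player $N$ with probability at most $8^{-n}$. It remains to show that the actual run differs from it with probability at most $1/10$.

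\medskip
\textbf{Twins.}
Fix $j$ and one of the strategies $s$ of the construction that is not listed in $\Sigma^{(j)}$. It is the true strategy or an impostor of some node $v$. We define its \emph{hidden names} and its \emph{twins} in two cases.
\begin{itemize}
\item If $\rk(\bar v)>r_j$, all three names of $s$ are hidden. Its twins are the $H^2$ orphans of its level and digit. They exist, since $\bar v$ is not the root.
\item Otherwise $s=s_v$ with $\rk(v)>r_j$, and $v$ is neither a leaf nor of digit $0$. The own name and the next name of $s$ are hidden. Its twins are the $H$ impostors of $v$.
\end{itemize}
In both cases, the twins belong to $\Sigma^{(j)}$. Each hidden name is fresh or belongs to a node of rank larger than $r_j$, so it occurs in no $\Sigma^{(j')}$ with $j'<j$. Each twin arises from $s$ by replacing the hidden names with fresh ones. Let $\mathcal F$ be the family consisting of $s$ and its twins.

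Consider the auxiliary run in which each call $j'<j$ is answered from $\Sigma^{(j')}\cup\mathcal F$. Condition on all names except the hidden names of $s$ and the fresh names of its twins. The members of $\mathcal F$ are then independent and identically distributed. The price vector of the $j$-th call is unchanged when they are permuted. Under these prices and the tie-breaking order, at most one member of $\mathcal F$ strictly precedes all others. So $s$ does so with probability at most $1/|\mathcal F|$.

\medskip
\textbf{The first difference.}
Suppose that the actual run first differs from the restricted run at call $j$, where it receives $s$. Then $s\notin\Sigma^{(j)}$, and $s$ strictly precedes all its twins. For $j'<j$, the answers from $\Sigma^{(j')}$ and from $\Sigma$ coincide. Since $\Sigma^{(j')}\subseteq\Sigma^{(j')}\cup\mathcal F\subseteq\Sigma$, they also coincide with the answers of the auxiliary run. This event therefore has probability at most $1/|\mathcal F|$. That is at most $1/H$ for a true strategy, and at most $1/H^2$ for an impostor.

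The tree has fewer than $3^{N+1}/2$ nodes, each with at most one true strategy and $H$ impostors. A union bound over $j$ and $s$ shows that the two runs differ with probability at most
\[
2^{N-2}\cdot\frac{3^{N+1}}2\cdot\frac2H<\frac1{10}.
\]
$\hfill\square$

\end{document}
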